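# Learning a shared representation from misspecified regression tasks takes exactly 2k+1 examples per task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the best linear predictors of many regression tasks lie in a common $k$-dimensional subspace of $\mathbb R^d$. How many examples per task are needed to learn this subspace when the number of tasks is unlimited? We answer this question when each task has its own unknown covariate distribution and the labels follow no model. In this setting, joint least squares is inconsistent at every fixed task size. We show that $2k+1$ examples per task suffice, by using determinants to compare two representations without bias. With $2k$ examples per task, no learner can reliably discard even one of the $d$ directions. For well-conditioned tasks satisfying fourth-moment conditions, we also give a polynomial-time algorithm that uses $O(k)$ examples per task and attains the minimax rate of the Gaussian linear model. Its analysis rests on bounds for the positive and negative moments of a random determinant that hold at a sample size linear in its order.

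## 1 Introduction

Representations are often learned from many small datasets, such as one per user. No single dataset supports an accurate predictor, and the hope is that the errors of the individual fits average out. They need not, because each fit carries a bias that depends on the size of its dataset and not on the number of datasets. Aliakbarpour et al. [ABB+24] asked for the smallest number of examples per task at which a representation can be learned. They showed that it is $k+2$ for noiseless halfspaces over $k$ linear features. We determine it for least squares regression with arbitrary labels.

A *task* is a distribution $P$ of $(x,y)\in\mathbb R^d\times\mathbb R$ with finite second moments and invertible $\Sigma_P=\mathbb E_P[xx^\top]$. Its best linear predictor is $\beta_P=\Sigma_P^{-1}\mathbb E_P[xy]$. A distribution $\mathcal Q$ over tasks has *rank $k$* if $\beta_P\in U^*$ almost surely for some $k$-dimensional subspace $U^*$. The learner sees $n$ i.i.d. examples from each of $T$ tasks drawn independently from $\mathcal Q$. It returns a subspace $W$, whose excess risk is
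$$\mathcal E(W)=\mathbb E_{P\sim\mathcal Q}\,\mathcal E_P(W),\qquad \mathcal E_P(W)=\min_{w\in W}\,(w-\beta_P)^\top\Sigma_P(w-\beta_P).$$
We use the same letter for a subspace and an orthonormal basis of it. We write $\Pi_W$ for the projector onto $W$ and $\operatorname{dist}(W,U)=\|\Pi_W^\perp\Pi_U\|_F$. The letters $C,c$ denote positive absolute constants.

The standard estimator, joint least squares, fails even for $k=1$ and identical tasks. Let $x=(1,b)$ and $y=1+b'(1+b)/2$ for independent random signs $b,b'$, so that $\beta_P=e_1$. The estimator maximizes the task average of $(\sum_iy_iw^\top x_i)^2/\sum_i(w^\top x_i)^2$. Along $w=(1,t)$, the expected derivative at $t=0$ is $2(1-\frac1n)\mathbb E[by^2]=1-\frac1n$. For every $n\ge2$, the maximizer therefore stays away from $e_1$ as $T\to\infty$.

Our first result is that a fixed task size is nevertheless enough.

**Theorem 1.** *Let $\mathcal Q$ have rank $k$, with $\mathbb E_P[\|x\|^2+y^2]$ bounded over tasks. With $n=2k+1$, the estimator (1) below satisfies $\mathcal E(\widehat W)\to0$ almost surely as $T\to\infty$. If the fourth moments are also bounded and $\mathcal Q$ does not have rank $k-1$, then $\mathbb E\operatorname{dist}^2(\widehat W,U^*)=O(1/T)$.*

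The estimator compares subspaces in pairs. From the examples of task $t$, form two squared determinants, of orders $k+1$ and $k$:
$$A_t(W)=\frac1{(k+1)!}\det\begin{pmatrix}W^\top x_1&\cdots&W^\top x_{k+1}\\ y_1&\cdots&y_{k+1}\end{pmatrix}^{2},\qquad B_t(W)=\frac1{k!}\det\big(W^\top x_{k+2}\ \cdots\ W^\top x_{2k+1}\big)^2 .$$
Then, with $W,V$ ranging over $k$-dimensional subspaces, take
$$\widehat W\in\operatorname*{argmin}_W\max_V\widehat\Delta(W,V),\qquad \widehat\Delta(W,V)=\frac1T\sum_{t=1}^T\big[A_t(W)B_t(V)-A_t(V)B_t(W)\big].\tag1$$
Given the task, each summand has mean $\mathcal E_P(W)-\mathcal E_P(V)$ times a positive weight. The weight is unknown and varies between tasks. This does no harm, because $U^*$ is optimal on every task.

With one example fewer, learning is impossible, even if the learner may return a much wider representation.

**Theorem 2.** *For all $d>k\ge1$ there are $\varepsilon_0>0$ and rank-$k$ task distributions $\mathcal Q_k,\dots,\mathcal Q_d$, with $x\in[-2,2]^d$ and $y\in\{\pm1\}$, such that the following holds for all $n\le2k$ and all $T$. The data have the same law under every $\mathcal Q_i$, and every learner that returns a subspace of dimension at most $d-1$ has expected excess risk at least $\varepsilon_0$ under some $\mathcal Q_i$.*

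### 1.1 Polynomial-time learning at the minimax rate

We do not know how to compute (1) efficiently, and the constant in Theorem 1 depends on $\mathcal Q$. For regular tasks, a constant factor more examples per task gives an efficient algorithm with an explicit rate.

**Assumption 3.** *$\mathcal Q$ has rank $k$ and $\mathbb E[\beta_P\beta_P^\top]\succeq\lambda\Pi_{U^*}$ with $\lambda>0$. For some $\kappa,L\ge1$ and $\sigma\ge0$, almost every task satisfies:*

- *(i) $\kappa^{-1}I\preceq\Sigma_P\preceq I$ and $\|\beta_P\|\le1$;*
- *(ii) $u=\Sigma_P^{-1/2}x$ has $\operatorname{Var}(u^\top Au)\le L\|A\|_F^2$ for every matrix $A$;*
- *(iii) $\mathbb E_P[(y-x^\top\beta_P)^2xx^\top]\preceq\sigma^2\Sigma_P$.*

Condition (ii) holds with constant $L$ when $u$ has independent centered coordinates with bounded fourth moments. Nothing is assumed about the form of $\mathbb E_P[y\mid x]$.

**Theorem 4.** *There is a polynomial-time algorithm that, given $k,\kappa,L,\sigma,\lambda$ and $\delta\in(0,\frac12)$, has the following guarantee. Let $K=1+(L+\sigma^2)d/n$. If Assumption 3 holds and*
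$$n\ge C\kappa^3(L+\sigma^2)\,k,\qquad T\ge C\kappa^{13}k^2\lambda^{-2}K\log^2\frac{\kappa d}{\lambda\delta},$$
*then its $k$-dimensional output satisfies*
$$\mathbb E\operatorname{dist}^2(\widehat W,U^*)\le\frac{C\kappa^2\sigma^2d}{\lambda^2\,nT}+\delta .$$

The required task size does not depend on $d$, $T$, $\lambda$ or the accuracy. For constant $\kappa,L,\sigma$ it is $O(k)$, which is optimal. In the usual regime $\lambda\asymp1/k$ and $d\ge2k$, the rate $\sigma^2dk^2/(nT)$ cannot be improved even for isotropic Gaussian covariates with independent Gaussian noise. Both claims are proved in Appendix B. We have not optimized the requirement on $T$.

### 1.2 Nonlinear representations

The estimator (1) does not need linear features. For a class $\mathcal H$ of maps into $\mathbb R^k$, replace $W^\top x$ by $h(x)$ and optimize over $\mathcal H$. Write $H_P(h)=\mathbb E_P[h(x)h(x)^\top]$ and $R_P(h)=\min_a\mathbb E_P(y-a^\top h(x))^2$.

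**Corollary 5.** *Let $\mathcal H$ be finite, with $\|h(x)\|\le1$, $|y|\le1$ and $H_P(h)\succeq\rho I$ for all $h$ and all tasks. Suppose that one $h^*\in\mathcal H$ minimizes $R_P$ on every task. With $n=2k+1$ and probability at least $1-\delta$,*
$$\mathbb E_{P\sim\mathcal Q}\big[R_P(\hat h)-R_P(h^*)\big]\le6\rho^{-2k}\sqrt{\log(2|\mathcal H|/\delta)/T}.$$

### 1.3 Related work

Most of the theory of shared linear representations assumes that $\mathbb E[y\mid x]$ is linear. For isotropic covariates, moment methods and alternating minimization work with few examples per task [TJJ21, CHMS21, TJNO21]. When every $\Sigma_P=I$, two examples suffice even for covariate-dependent noise, since $y_1y_2x_1x_2^\top$ is unbiased for $\beta_P\beta_P^\top$ [DFHT22]. Recent work sharpens the rates and algorithms in parametric models [CCK26, DDF26].

Task-specific covariances are treated by [DHK+21, ZTAM24], who need $n\gtrsim d$ and conditionally centered noise. The latter also show that a bias in the usual gradient update keeps the error from decreasing with $T$. The method of [NSXY24] needs only two examples per task, but it assumes that the vectors $\Sigma_P\beta_P$ share a subspace, and that subspace need not contain the predictors. We know of no earlier estimator that is consistent at a fixed task size when the covariances are task-specific and the linear model is misspecified.

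The closest exact threshold is that of [ABB+24]. It rests on finding small sets of examples that a wrong representation cannot fit, and so it needs noiseless labels. Their fully agnostic results use a task size that grows with the accuracy. Our setting lies between the two: labels are arbitrary, but one representation is optimal for all tasks.

Weighting a local solution by the determinant of its local Hessian, so as to cancel the bias of the inverse, is due to Dereziński and Mahoney [DM19]. The identity behind it, in the form we use, goes back to [vdV65, DWH19]. The moment bounds of [DM19] need a sample size at least quadratic in the order of the matrix. Under our variance condition, Lemma 10 needs a linear one and also controls a negative moment. Products of determinants on disjoint samples appear in peer prediction [Kon20], and min-max estimators built from risk differences appear in [AC11]. Matching moments on Chebyshev nodes is standard; see, e.g., [KV17]. Our algorithm borrows thresholding at a relaxed rank from [JTK14], independent replicas from [DFHT22, NSXY24], and a step-size schedule from [Sti19].

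## 2 Unbiased comparisons from determinants

This section proves Theorem 1 and Corollary 5. Write $(m)_r=m(m-1)\cdots(m-r+1)$.

**Lemma 6** ([vdV65, DWH19]). *For i.i.d. pairs $(u_i,v_i)\in\mathbb R^r\times\mathbb R^r$ with finite second moments,* $\mathbb E\det\big(\sum_{i=1}^mu_iv_i^\top\big)=(m)_r\det\mathbb E[u_1v_1^\top]$.

The next lemma is stated for general feature maps, a subspace being the case $h(x)=W^\top x$.

**Lemma 7.** *Suppose that every $H_P(h)$ is invertible and that $h^*$ minimizes $R_P$ on every task. Then*
$$\psi(h):=\mathbb E\,\widehat\Delta(h,h^*)=\mathbb E_{P\sim\mathcal Q}\Big[\det H_P(h)\det H_P(h^*)\,\big(R_P(h)-R_P(h^*)\big)\Big]\ge0 .$$
*Moreover, with $\operatorname{err}(h)=|\widehat\Delta(h,h^*)-\psi(h)|$,*
$$\psi(\hat h)\le\operatorname{err}(\hat h)+\max_h\big(\operatorname{err}(h)-\psi(h)\big).\tag2$$

*Proof.* Condition on the task. By Lemma 6, $B_t(h)$ has mean $\det H_P(h)$. Likewise, the mean of $A_t(h)$ is the determinant of the second-moment matrix of $(h(x),y)$. The Schur complement of $H_P(h)$ in that matrix is $R_P(h)$, so this mean is $\det H_P(h)\,R_P(h)$. Since $A_t$ and $B_t$ use disjoint examples, the formula for $\psi$ follows.

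By the choice of $\hat h$ and the antisymmetry of $\widehat\Delta$,
$$\psi(\hat h)-\operatorname{err}(\hat h)\le\widehat\Delta(\hat h,h^*)\le\max_h\widehat\Delta(h^*,h)\le\max_h\big(\operatorname{err}(h)-\psi(h)\big).\qquad\blacksquare$$

**Proof of Theorem 1.** A squared determinant is the determinant of a Gram matrix. Hence each summand of $\widehat\Delta(W,U^*)$ is a polynomial in the entries of $\Pi_W$, and it vanishes at $W=U^*$. Each coefficient is a linear combination of products containing one quadratic monomial from each example. The coefficients are therefore integrable, and they are square integrable when the fourth moments are bounded. It follows that
$$\operatorname{err}(W)\le\xi_T\operatorname{dist}(W,U^*)\quad\text{for all }W,$$
where $\xi_T$ is the largest deviation of an averaged coefficient from its mean, times a factor depending only on $d$ and $k$. We have $\xi_T\to0$ almost surely, and $\mathbb E\xi_T^2=O(1/T)$ in the second case.

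Let $\ell_P>0$ be the least eigenvalue of $\Sigma_P$. Lemma 7 gives
$$\mathbb E_{P\sim\mathcal Q}\big[\ell_P^{2k}\,\mathcal E_P(\widehat W)\big]\le\psi(\widehat W)\le2\sqrt k\,\xi_T .$$
Since $\mathcal E_P\le\mathbb E_Py^2$, for every $\ell>0$ we get
$$\mathcal E(\widehat W)\le2\sqrt k\,\ell^{-2k}\xi_T+\Pr(\ell_P<\ell)\,\sup_P\mathbb E_Py^2 .$$
Letting $T\to\infty$ and then $\ell\to0$ proves the first claim.

If $\mathcal Q$ does not have rank $k-1$, then $\mathbb E[\ell_P^{2k+1}\beta_P\beta_P^\top]\succeq a\Pi_{U^*}$ for some $a>0$. As $\mathcal E_P(W)\ge\ell_P\|\Pi_W^\perp\beta_P\|^2$, this gives $\psi(W)\ge a\operatorname{dist}^2(W,U^*)$. For $s=\operatorname{dist}(\widehat W,U^*)$, inequality (2) yields $as^2\le\xi_Ts+\xi_T^2/(4a)$. Hence $s\le2\xi_T/a$. $\blacksquare$

**Proof of Corollary 5.** Hadamard's inequality gives $0\le A_t\le2^{k+1}/(k+1)!\le2$ and $0\le B_t\le1$. By Hoeffding's inequality, $\max_h\operatorname{err}(h)\le\sqrt{8\log(2|\mathcal H|/\delta)/T}$ with probability at least $1-\delta$. Now use (2) and $\det H_P(h)\ge\rho^k$. $\blacksquare$

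## 3 Indistinguishable task distributions

This section proves Theorem 2. We first build tasks on $k$ features for which it takes $2k$ examples to detect whether the last feature matters. We then make many copies of that feature, so that one further example is needed to tell which copy is the useful one. Let $\mathsf T_k$ be the Chebyshev polynomial, $\mathsf T_k(\cos\theta)=\cos k\theta$.

**Lemma 8.** *There are $s_0>0$ and distributions $\mu_s$, $|s|\le2s_0$, of $(z,y)\in\{\pm1\}^k\times\{\pm1\}$ with the following properties.*

- *(a) $\mu_s$ is affine in $s$, and its density with respect to the uniform law lies in $[\frac12,\frac32]$.*
- *(b) The best linear predictor $\alpha(s)$ of $y$ from $z$ has norm at most $\frac12$, and $\alpha_k(s)=0$ if and only if $\mathsf T_k(s/s_0)=0$.*

*Proof.* For a vector $q\in\mathbb R^k$ to be chosen, take the density
$$1+s\Big(yz_1+\sum_{j<k}z_jz_{j+1}\Big)+y\,q^\top z .$$
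Then $\mathbb E[zy]=se_1+q$, and $H=\mathbb E[zz^\top]$ is tridiagonal, with ones on the diagonal and $s$ next to it. The last row of its adjugate has entries
$$p_j(s)=(-s)^{k-j}D_{j-1}(s),\qquad j=1,\dots,k,$$
where $D_j$ is the leading principal minor of order $j$ and $D_0=1$. Each $p_j$ has degree at most $k-1$ and vanishes at zero to order exactly $k-j$. So the $p_j$ form a basis of the polynomials of degree less than $k$. Cramer's rule gives
$$\det(H)\,\alpha_k(s)=(-1)^{k-1}s^k+\sum_jq_jp_j(s).$$
Choose $q$ so that the right side equals $(-1)^{k-1}2^{1-k}s_0^k\,\mathsf T_k(s/s_0)$. All coefficients of this polynomial except the leading one tend to zero with $s_0$, and hence so does $q$. The bounds on the density and on $\|\alpha(s)\|$ thus hold for small $s_0$. $\blacksquare$

**Proof of Theorem 2.** *The tasks.* Let $J=\{k,\dots,d\}$ and $\iota(z)=(z_1,\dots,z_{k-1},z_k,\dots,z_k)\in\mathbb R^d$. For $|s|\le s_0$ and $j\in J$, an example from $P_{s,j}$ is generated by tossing a fair coin.

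- On heads, draw $(z,y)\sim\mu_{2s}$ and set $x=\iota(z)$.
- On tails, draw $(z,y)\sim\mu_0$. Obtain $x$ from $\iota(z)$ by adding an independent random sign to each coordinate in $J\setminus\{j\}$.

Overall $(z,y)\sim\mu_s$, and the added noise is centered given $(z,y)$. Therefore
$$\mathbb E(y-v^\top x)^2=\mathbb E_{\mu_s}\big(y-v^\top\iota(z)\big)^2+\tfrac12\sum_{l\in J\setminus\{j\}}v_l^2 .\tag3$$
This is strictly convex in $v$, so $\Sigma_P$ is invertible, and its minimizer is
$$\beta_P=\sum_{l<k}\alpha_l(s)e_l+\alpha_k(s)e_j .$$
Only the first branch depends on $s$, and only the second on $j$. Thus $P_{s,j}=P_{0,j}+s\nu$ for a signed measure $\nu$ that does not depend on $j$.

*The task distributions.* Let $\pi_{\rm even}$ and $\pi_{\rm odd}$ be the laws of $s=s_0\cos(\pi l/2k)$, with $l$ uniform on the even and on the odd elements of $\{0,\dots,4k-1\}$, respectively. Since $\mathsf T_k(s/s_0)=\cos(\pi l/2)$, we have $\alpha_k(s)=0$ under $\pi_{\rm odd}$ and $\alpha_k(s)\ne0$ under $\pi_{\rm even}$. Each law averages over $2k$ equally spaced angles, so the two have the same moments up to order $2k-1$.

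To draw a task from $\mathcal Q_i$, choose $j$ uniformly from $J$. Draw $s\sim\pi_{\rm even}$ if $j=i$ and $s\sim\pi_{\rm odd}$ otherwise, and return $P_{s,j}$. If $k\ge2$, then with probability $\frac12$ replace this task by an auxiliary one: choose $l<k$ uniformly, and let $x$ be uniform on $\{\pm1\}^d$ with $\mathbb E[y\mid x]=x_l/2$. The predictors under $\mathcal Q_i$ then span exactly
$$U_i=\operatorname{span}(e_1,\dots,e_{k-1},e_i).$$

*The law of the data.* It suffices to consider $n=2k$. The measure $P_{s,i}^{\otimes2k}$ is a polynomial in $s$ of degree $2k$ with leading coefficient $\nu^{\otimes2k}$. Hence
$$\int P_{s,i}^{\otimes2k}\,d(\pi_{\rm even}-\pi_{\rm odd})(s)=\nu^{\otimes2k}\int s^{2k}\,d(\pi_{\rm even}-\pi_{\rm odd})(s),$$
which does not depend on $i$. The law of one task's sample under $\mathcal Q_i$ is the law obtained by using $\pi_{\rm odd}$ for every $j$, plus a fixed multiple of this measure. It is therefore the same for all $i$, and so is the law of the learner's output.

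*The risk.* Only finitely many tasks occur. So for some $a>0$, the excess risk of every $W$ under $\mathcal Q_i$ is at least $a\operatorname{tr}(\Pi_W^\perp\Pi_{U_i})$. Since $\sum_i\Pi_{U_i}\succeq I$, these risks sum to at least $a$ whenever $W\ne\mathbb R^d$. Take $\varepsilon_0=a/|J|$. $\blacksquare$

## 4 Finite-sample analysis of the efficient algorithm

This section proves Theorem 4. The weights $\det(W^\top\Sigma_PW)$ can differ between tasks by a factor exponential in $k$. We remove most of this variation by dividing by an independent estimate of the weight, which calls for a negative moment of the determinant. We use one result on the least eigenvalue.

**Lemma 9** ([Oli16]). *Let $u_1,\dots,u_m\in\mathbb R^r$ be i.i.d. with $\mathbb E[uu^\top]=I$ and $\mathbb E(v^\top u)^4\le L'$ for all unit $v$. With probability at least $1-\delta$,*
$$\frac1m\sum_iu_iu_i^\top\succeq\Big(1-C\sqrt{L'\big(r+\log(2/\delta)\big)/m}\Big)I .$$

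**Lemma 10.** *Let $(u_i,\xi_i)\in\mathbb R^r\times\mathbb R$ be i.i.d. Suppose that $\mathbb E[uu^\top]=I$, that $u$ satisfies the variance bound in Assumption 3(ii), and that $\mathbb E[\xi u]=0$ and $\mathbb E[\xi^2uu^\top]\preceq\tau^2I$. Put*
$$S=\sum_{i=1}^mu_iu_i^\top,\qquad D=\frac{\det S}{(m)_r},\qquad f=\frac{\operatorname{adj}(S)\sum_i\xi_iu_i}{(m)_r}.$$
*If $m\ge CLr$, then:*

- *(a) $\mathbb ED=1$ and $\operatorname{Var}D\le2Lr/m$;*
- *(b) $\mathbb Ef=0$ and $\mathbb E[ff^\top]\preceq(8\tau^2/m)I$;*
- *(c) $\mathbb E\max(D,\phi)^{-2}\le e^{CLr/m}+2\phi^{-2}e^{-cm/L}$ for every $\phi>0$.*

*Proof.* We begin with a general variance bound. Let $X_i$ be i.i.d. $r\times r$ matrices of rank at most one, with mean $M$ and $\operatorname{Var}\langle A,X_i\rangle\le L'\|A\|_F^2$ for all $A$. Put $Y_i=X_i-M$, and let the symmetric $j$-linear form $F_j$ be the $j$th derivative of $\det$ at $M$.

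By the rank condition, $\det\sum_it_iX_i$ is affine in each $t_i$. So $\det\sum_iX_i$ is the sum of $F_r\big((X_i)_{i\in I}\big)$ over all $r$-element sets $I$. Substitute $X_i=M+Y_i$ and use $F_r(Y_1,\dots,Y_j,M,\dots,M)=(r-j)!\,F_j(Y_1,\dots,Y_j)$. This gives the Hoeffding decomposition
$$\frac{\det\sum_iX_i}{(m)_r}=\det M+\sum_{j=1}^r\frac1{(m)_j}\sum_{|I|=j}F_j\big((Y_i)_{i\in I}\big).$$
The random terms are centered and uncorrelated. The covariance of $Y_1\otimes\dots\otimes Y_j$ has operator norm at most $(L')^j$. Hence
$$\operatorname{Var}\frac{\det\sum_iX_i}{(m)_r}\le\sum_{j=1}^r\frac{(L')^j\|F_j\|^2}{j!\,(m)_j},\tag4$$
where $\|F_j\|^2$ is the sum of the squared coefficients of $F_j$. The coefficient at entries $(a_1,b_1),\dots,(a_j,b_j)$ is zero if a row or column repeats. Otherwise it is, up to sign, the minor of $M$ with those rows and columns deleted.

(a) Take $X_i=u_iu_i^\top$, so that $M=I$ and $\|F_j\|^2=\binom rj(j!)^2$. The $j$th term of (4) is $L^j(r)_j/(m)_j\le(Lr/m)^j$, and these terms sum to at most $2Lr/m$.

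(b) By rotating $u$ and scaling $\xi$, it suffices to treat the first coordinate $f_1$ when $\tau^2=L$. By Cramer's rule, $f_1=\det(\sum_iX_i)/(m)_r$ for $X_i=u_i\,(\xi_i,u_{i2},\dots,u_{ir})$. Here $M=\operatorname{diag}(0,1,\dots,1)$, so $\mathbb Ef_1=0$. We may take $L'=2L$, and $\|F_j\|^2=\binom{r-1}{j-1}(j!)^2$. Thus (4) is at most $\sum_j\frac jr(2Lr/m)^j\le8L/m$.

(c) Consider the martingale $D_j=\mathbb E[D\mid u_1,\dots,u_j]$. Let $m'=\lfloor m/2\rfloor$, and let $\mathcal G$ be the event $\sum_{i\le m'}u_iu_i^\top\succeq\frac{m'}2I$. Lemma 9 with $L'=1+L$ gives $\Pr(\mathcal G^c)\le2e^{-cm/L}$.

Fix $j$, and put $A=\sum_{i<j}u_iu_i^\top$ and $R=\sum_{i>j}u_iu_i^\top$. Whenever $\mathbb E_R\det(A+R)>0$, the rank-one update formula for the determinant gives
$$\frac{D_j}{D_{j-1}}=\frac{1+u_j^\top Gu_j}{1+\operatorname{tr}G},\qquad G=\frac{\mathbb E_R\operatorname{adj}(A+R)}{\mathbb E_R\det(A+R)}\succeq0 .$$
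We claim that $G$ is defined and $G\preceq(C/m)I$ if $j\le m'$, and also if $j>m'$ and $\mathcal G$ holds. In the second case this follows from $(A+R)^{-1}\preceq(2/m')I$.

In the first case, let $N=m-j\ge m/2$. Expand $\det(A+R)$ in the minors of $R$ and apply Lemma 6. In any orthonormal basis, with $A_I$ denoting a principal submatrix,
$$\mathbb E_R\det(A+R)=\sum_{I\subseteq[r]}(N)_{|I|}\det A_{I^c},\qquad \mathbb E_R\operatorname{adj}(A+R)_{11}=\sum_{I\ni1}(N)_{|I|-1}\det A_{I^c}.$$
All terms are nonnegative, and the one with $I=[r]$ is positive. Comparing the sums term by term gives $G_{11}\le1/(N-r+1)$. The basis was arbitrary, so the claim follows.

In both cases $\operatorname{tr}G\le1$. So the ratio $D_j/D_{j-1}$ is at least $\frac12$, has conditional mean $1$, and has conditional variance at most $L\|G\|_F^2\le CLr/m^2$. For $t\ge\frac12$ we have $t^{-2}\le1-2(t-1)+8(t-1)^2$. The conditional mean of $(D_j/D_{j-1})^{-2}$ is therefore at most $1+CLr/m^2$.

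Since $\mathcal G$ is determined by time $m'$, we can iterate this bound from $j=m$ down to $j=1$. We obtain $\mathbb E[D^{-2}\mathbf 1_{\mathcal G}]\le e^{CLr/m}$. On $\mathcal G^c$ we use $\max(D,\phi)\ge\phi$. $\blacksquare$

We now describe what the algorithm computes on one task. Fix a task $P$ and an $r$-dimensional subspace $W$, and drop the subscripts on $\Sigma_P$ and $\beta_P$. Let $p$ be the best predictor in $W$, and put $e=\beta-p$ and $g=\Sigma e$. As $p$ is the $\Sigma$-orthogonal projection of $\beta$ onto $W$,
$$g\perp W,\qquad \|g\|^2\le g^\top e=\mathcal E_P(W)\le1,\qquad\|e\|^2\le\kappa\,\mathcal E_P(W),\qquad\|p\|^2\le\kappa .\tag5$$
Take three batches of $m$ examples and write $z=W^\top x$. Let $S_1$ and $S_2$ be the sums of $zz^\top$ over the first and second batch. Define
$$N_0=\max\big\{\det S_1,\ \tfrac12\kappa^{-r}(m)_r\big\},\qquad a=\frac{\det S_2}{N_0},$$
$$\hat p=\frac{W\operatorname{adj}(S_2)\sum_{\text{batch }2}y_iz_i}{N_0},\qquad \hat g=\frac1m\sum_{\text{batch }3}x_i\,(a\,y_i-x_i^\top\hat p).$$

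**Corollary 11.** *Let $m\ge C\kappa(L+\sigma^2)r$ and $\tau^2=2\sigma^2+4L\,\mathcal E_P(W)$. There is a number $\omega=\omega(P,W)>0$ with $|\omega^2-1|\le1/(10\kappa)$ such that, given the task,*
$$\mathbb E\hat p=\omega p,\qquad\mathbb E\hat g=\omega g,\qquad\mathbb E\|\hat p\|^2\le4\|p\|^2+C,\qquad\mathbb E[\hat g\hat g^\top]\preceq4gg^\top+\frac{C\tau^2}mI .$$

*Proof.* Put $H=W^\top\Sigma W$ and $\xi=y-x^\top p$, so that $\mathbb E[\xi x]=g$ and $\mathbb E[\xi z]=0$. By Assumption 3(ii) and Cauchy–Schwarz, $\mathbb E[(v^\top x)^2xx^\top]\preceq2L\,(v^\top\Sigma v)\,\Sigma$ for every $v$. With Assumption 3(iii), this gives $\mathbb E[\xi^2xx^\top]\preceq\tau^2\Sigma$. The vector $H^{-1/2}z$ consists of $r$ coordinates of $\Sigma^{-1/2}x$ in an orthonormal basis, so Lemma 10 applies to $(H^{-1/2}z,\xi)$.

Let $D'$ and $(D,f)$ be the quantities of that lemma for the first and second batch. Put $\phi=\kappa^{-r}/(2\det H)\in[\kappa^{-r}/2,\,1/2]$ and $\chi=1/\max(D',\phi)$. Then $\chi$ is independent of $(D,f)$, and
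$$a=\chi D,\qquad\hat p=ap+\zeta,\qquad\zeta=\chi\,WH^{-1/2}f .$$
Set $\omega=\mathbb E\chi$. By Lemma 10(c) and the assumption on $m$,
$$\omega^2\le\mathbb E\chi^2\le e^{CLr/m}+8\kappa^{2r}e^{-cm/L}\le1+\frac1{10\kappa}.$$
By Jensen's and Chebyshev's inequalities, $1/\omega\le1+\frac12\Pr(D'<\frac12)\le1+4Lr/m$, which gives the lower bound on $\omega^2$.

Parts (a) and (b) of Lemma 10 give
$$\mathbb Ea=\omega,\qquad\mathbb Ea^2\le2,\qquad\mathbb E\zeta=0,\qquad\mathbb E[\zeta\zeta^\top]\preceq\frac{16\tau^2}mWH^{-1}W^\top .$$
The claims about $\hat p$ follow, because $\kappa\tau^2r/m\le1$.

Finally, $\hat g=\frac1m\sum_ix_i(a\xi_i-x_i^\top\zeta)$. Given $(a,\zeta)$, it has mean $ag-\Sigma\zeta$ and covariance at most $\frac1m(2a^2\tau^2+4L\,\zeta^\top\Sigma\zeta)I$. To finish, use $\Sigma WH^{-1}W^\top\Sigma\preceq\Sigma\preceq I$ and $\mathbb E[\zeta^\top\Sigma\zeta]\le16\tau^2r/m$. $\blacksquare$

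With $m=\lfloor n/6\rfloor$, each task supplies two conditionally independent copies $(\hat p,\hat g)$ and $(\hat p',\hat g')$. The algorithm uses each task once, in one of two stages. The first is a spectral iteration and the second is a stochastic gradient method. Both are specified and analyzed in Appendix A, under the hypotheses of Theorem 4.

**Lemma 12.** *Using at most $T/2$ tasks, the first stage finds a $k$-dimensional subspace $U_0$ with $\operatorname{dist}^2(U_0,U^*)\le1/(17\kappa)$, with probability at least $1-\delta/(2k)$.*

**Lemma 13.** *Started from such a $U_0$ and using at most $T/2$ further tasks, the second stage returns $\widehat W$ with $\mathbb E\operatorname{dist}^2(\widehat W,U^*)\le C\kappa^2\sigma^2d/(\lambda^2nT)+\delta/2$.*

**Proof of Theorem 4.** Combine the two lemmas, and use $\operatorname{dist}^2\le k$ on the event that the first stage fails. Each task costs a constant number of matrix products and spectral decompositions of size at most $\max(n,d)$. $\blacksquare$

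## A Deferred proofs from Section 4

Our local estimates have only two controlled moments, so the first stage averages them robustly.

**Lemma 14** ([Min18]). *Let $Y_1,\dots,Y_N$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EY^2\|\le v$. For $s>0$, put $\theta=\sqrt{2s/(Nv)}$ and $\varphi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$. Then $\widehat M=\frac1{N\theta}\sum_i\varphi(\theta Y_i)$ satisfies $\|\widehat M-\mathbb EY\|\le\sqrt{2vs/N}$ with probability at least $1-2de^{-s}$.*

**Proof of Lemma 12.** *The iteration.* Set
$$r=\min\{d,\lceil2\kappa^2k\rceil\},\qquad\vartheta=\frac{c\lambda}{\kappa^3r},\qquad J=\Big\lceil4\kappa\log\frac{\kappa^2}{c\lambda}\Big\rceil,$$
with $c$ small. The assumption on $n$ makes Corollary 11 applicable in every dimension up to $r$.

Start from any $r$-dimensional $W$. In each round, compute on fresh tasks the vectors $\hat\gamma=\hat p+\hat g$ and $\hat\gamma'=\hat p'+\hat g'$, and the matrix $Y=\frac12(\hat\gamma\hat\gamma'^\top+\hat\gamma'\hat\gamma^\top)$. By Corollary 11,
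$$M:=\mathbb EY=\mathbb E[\omega^2\gamma\gamma^\top],\qquad\gamma=p+g=\beta-(I-\Sigma)e .$$
In particular, $\|\gamma-\beta\|\le\|e\|$.

Given the task, Corollary 11 and (5) give $\|\mathbb E\hat\gamma\hat\gamma^\top\|\le C\kappa$ and $\mathbb E\|\hat\gamma\|^2\le C\kappa K$. Since $Y^2\preceq\frac12(\|\hat\gamma'\|^2\hat\gamma\hat\gamma^\top+\|\hat\gamma\|^2\hat\gamma'\hat\gamma'^\top)$, we get $\|\mathbb EY^2\|\le C\kappa^2K$. Apply Lemma 14 with $C\kappa^2K\vartheta^{-2}\log(4dk(J+1)/\delta)$ tasks per round. With probability at least $1-\delta/(2k)$, we then have $\|\widehat M-M\|\le\vartheta$ in each of $J+1$ rounds. These rounds use at most $T/2$ tasks in total.

In each of the first $J$ rounds, replace $W$ by the span $W'$ of the top $r$ eigenvectors of $\widehat M$. In the last round, return the span $U_0$ of the top $k$ eigenvectors.

*Progress in one round.* We show that
$$\mathcal E(W')\le\Big(1-\frac1{4\kappa}\Big)\mathcal E(W)+3r\vartheta .\tag6$$
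This is trivial if $r=d$, so assume $r\ge2\kappa^2k$. Write $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E_{P\sim\mathcal Q}[\omega(P,W)^2\,\cdot\,]$. For $w=\Pi_{W'}\gamma$, the bound $\Sigma\preceq I$ gives
$$\mathcal E_P(W')\le\mathcal E_P(W)-2g^\top(w-p)+\|w-p\|^2=\mathcal E_P(W)-\|g\|^2+\|\Pi_{W'}^\perp\gamma\|^2 .\tag7$$

Let $U=W+U^*$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Pi_UM\Pi_U$, padded with zeros. At most $r+k$ of them are nonzero. Compare $W'$ with the span of the top $r$ eigenvectors of this matrix inside $U$. Since $\Pi_U^\perp\gamma=\Pi_U^\perp g$,
$$\widetilde{\mathbb E}\|\Pi_{W'}^\perp\gamma\|^2\le\widetilde{\mathbb E}\|\Pi_U^\perp g\|^2+\sum_{i=r+1}^{r+k}\mu_i+2r\vartheta .$$
Because $\beta$ lies in the $k$-dimensional space $U^*\subseteq U$,
$$\sum_{i=r+1}^{r+k}\mu_i\le\frac kr\sum_{i=k+1}^{r+k}\mu_i\le\frac kr\,\widetilde{\mathbb E}\|\Pi_U\gamma-\beta\|^2\le\frac{\kappa k}r\,\widetilde{\mathbb E}\,\mathcal E_P(W).$$
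Also $e\in U$, so $\|\Pi_Ug\|\,\|e\|\ge g^\top e$, and (5) gives $\|\Pi_Ug\|^2\ge\mathcal E_P(W)/\kappa$. Substituting these bounds into (7),
$$\widetilde{\mathbb E}\,\mathcal E_P(W')\le\Big(1-\frac1{2\kappa}\Big)\widetilde{\mathbb E}\,\mathcal E_P(W)+2r\vartheta .$$
Now (6) follows from $|\omega^2-1|\le1/(10\kappa)$.

*The last round.* By (6), after $J$ rounds $\mathcal E(W)\le e^{-J/4\kappa}+12\kappa r\vartheta\le13c\lambda/\kappa^2$. Comparing $U_0$ with $U^*$ gives $\widetilde{\mathbb E}\|\Pi_{U_0}^\perp\gamma\|^2\le\widetilde{\mathbb E}\|e\|^2+2k\vartheta$. Therefore
$$0.9\,\lambda\operatorname{dist}^2(U_0,U^*)\le\widetilde{\mathbb E}\|\Pi_{U_0}^\perp\beta\|^2\le4\,\widetilde{\mathbb E}\|e\|^2+4k\vartheta\le62\,c\lambda/\kappa ,$$
which proves the lemma for small $c$. $\blacksquare$

**Proof of Lemma 13.** *The iteration.* Let $\rho=1/(4\sqrt\kappa)$ and $\mathcal Z=\{Z\in\mathbb R^{d\times k}:U_0^\top Z=0,\ \|Z\|\le\rho\}$. This set is convex. To project onto it in Frobenius norm, apply $\Pi_{U_0}^\perp$ and clip the singular values.

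The largest principal angle between $U_0$ and $U^*$ has tangent at most $\rho$. Hence $U^*=\operatorname{range}(U_0+Z^*)$ for some $Z^*\in\mathcal Z$. Start from $Z=0$. At each step, put $W=\operatorname{range}(U_0+Z)$, take a fresh task, and update
$$Z\leftarrow\operatorname{Proj}_{\mathcal Z}\big(Z+\eta\,\widehat G\big),\qquad\widehat G=\hat g\,(U_0^\top\hat p')^\top .$$
The output is the final $W$.

*The drift.* Let $v=U_0^\top p$ and $v^*=U_0^\top\beta$, so that $p=(U_0+Z)v$ and $\beta=(U_0+Z^*)v^*$. Given the task, $\widehat G$ has mean $\omega^2gv^\top$. Since $g\perp W$, we have $g^\top(Z^*-Z)v^*=g^\top\beta=\mathcal E_P(W)$. By (5),
$$|g^\top(Z^*-Z)(v^*-v)|\le2\rho\,\|g\|\,\|e\|\le\tfrac12\mathcal E_P(W).$$
Hence $\mathbb E\langle\widehat G,Z^*-Z\rangle\ge0.45\,\mathcal E(W)$.

Next, $(Z^*-Z)v^*=\Pi_{U_0}^\perp e-ZU_0^\top e$ has squared norm at most $(1+\rho^2)\|e\|^2$. Moreover, $\mathbb E[v^*v^{*\top}]\succeq\lambda(1+\rho^2)^{-1}I$. With (5), these two facts give
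$$\mathcal E(W)\ge\frac\lambda{2\kappa}\|Z-Z^*\|_F^2 .$$

*The variance.* Since $(U_0+Z)v^*\in W$, we have $\mathcal E_P(W)\le\|(Z^*-Z)v^*\|^2\le4\rho^2$. Thus $\|e\|\le\frac12$ and $\|p\|\le\frac32$. Corollary 11 and the independence of the two copies give, for an absolute constant $C_1\ge1$,
$$\mathbb E\|\widehat G\|_F^2\le C_1K\,\mathcal E(W)+V,\qquad V=C_1\sigma^2d/n .$$

*The recursion.* Let $\delta_t=\mathbb E\|Z_t-Z^*\|_F^2$, $\mu=\lambda/(4\kappa)$ and $\eta_0=0.4/(C_1K)$. The projection does not increase the distance to $Z^*$. So for $\eta\le\eta_0$,
$$\delta_{t+1}\le(1-\eta\mu)\,\delta_t+\eta^2V .$$
First take $N=\lfloor T/4\rfloor$ steps of size $\eta_0$. By the assumption on $T$,
$$\delta_N\le ke^{-\eta_0\mu N}+\eta_0V/\mu\le\delta/2+\eta_0V/\mu .$$
Then take $N$ steps of sizes $2/(\mu(t_0+t))$ for $t=0,\dots,N-1$, where $t_0=2/(\mu\eta_0)\ge2$. Using $(s-1)/s^2\le1/(s+1)$ with $s=t_0+t$, induction on $t$ gives
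$$\delta_{N+t}\le\frac\delta2+\frac{4V}{\mu^2(t_0+t)} .$$
Finally, the singular values of $U_0+Z^*$ are at least $1$, so $\operatorname{dist}(W,U^*)\le\|\Pi_W^\perp(U_0+Z^*)\|_F\le\|Z-Z^*\|_F$. Taking $t=N$ completes the proof. $\blacksquare$

## B Optimality of Theorem 4

**The task size.** Use the two distributions of Theorem 2 in dimension $k+1$. Append $d-k-1$ independent random signs to $x$, and replace $x$ by $x/2$. We check that Assumption 3 holds with absolute constants $\kappa,L,\sigma$ and some $\lambda>0$ depending on $k$.

Condition (i) follows from (3) and Lemma 8. For (ii), the law of $x$ has density at most $\frac32$ with respect to a law made of independent, centered, bounded blocks of at most two coordinates. Under that law, $x^\top Ax$ is a sum of uncorrelated terms indexed by unordered pairs of blocks, so its variance is at most $C\|A\|_F^2$. The change of measure and the whitening cost only constant factors. Condition (iii) follows from the resulting fourth-moment bound and Cauchy–Schwarz.

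The two subspaces are at distance $1$, and the data have the same law when $n\le2k$. So every estimator has expected distance at least $\frac12$ from one of them, for all $T$.

**The rate.** This is a standard argument; compare [TJJ21, NSXY24]. Suppose that $nT\ge\sigma^2dk^2$, and put $\theta^2=\sigma^2k/(4nT)$. For $Z\in\{\pm\theta\}^{(d-k)\times k}$, let $\beta_P$ be a uniformly chosen column of $\frac1{\sqrt2}\binom{I_k}{Z}$. Let $x\sim N(0,I)$ and $y=x^\top\beta_P+N(0,\sigma^2)$. Since $\|Z\|_F\le1$, Assumption 3 holds with $\kappa=1$, $L=2$ and $\lambda=1/(2k)$.

The subspaces given by $Z$ and $Z'$ are at distance at least $\frac12\|Z-Z'\|_F$. Even if the column indices are revealed, flipping one entry of $Z$ changes the law of the data by a Kullback–Leibler divergence of $nT\theta^2/(k\sigma^2)=\frac14$. By Assouad's lemma, every estimator satisfies
$$\max_Z\ \mathbb E\operatorname{dist}^2(\widehat W,U^*)\ge c\,\theta^2k(d-k)=\frac{c\,\sigma^2k^2(d-k)}{4\,nT}.$$
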